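# Multi-Task Reinforcement Learning with Step-Wise Low-Rank Rewards: The Horizon Exponent Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task reinforcement learning (RL) with low-rank rewards, $T$ tasks share their dynamics, and the reward matrix has rank $r$ at each of the $H$ steps. Existing algorithms begin with a reward-free stage that prepares for every possible reward. This paper studies how much of that cost the rank assumption removes. With $S$ states and $A$ actions, $\widetilde O(rSAH^3/\epsilon^2)$ episodes suffice, to leading order, to evaluate a fixed policy on all tasks. They also suffice to solve all tasks if the task weights are constant in time. When the weights vary with the step, as the model permits, solving all tasks costs almost another factor of $H$. We prove that $\widetilde O(rSAH^4/\epsilon^2)$ episodes suffice. For every $\eta>0$, we also prove that $\Omega(rSAH^{4-\eta}/\epsilon^2)$ episodes are necessary when there are sufficiently many tasks and $S/r$ is a sufficiently large polynomial in $H$. The lower bound holds even when the rewards are known. Its proof writes a tensor code into the task weights and lets the Bellman recursion decode it.

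## I. Introduction

Agents that work in one environment can share what they learn about its dynamics, even when their goals differ. Guo and Moothedath [1], following Nagaraj et al. [2], model related goals by requiring the matrix of rewards across tasks to have rank $r$ at every step. Both papers use this structure to estimate the rewards. Both learn the dynamics with a general reward-free algorithm, whose cost in a tabular Markov decision process (MDP) is quadratic in $S$.

This appears wasteful. At rank one, for example, all robots in a warehouse might be paid for standing at the same loading docks, and differ only in the times at which they are paid. *If the rewards have rank $r$ at every step, can one factor of $S$ in the cost of exploration be replaced by $r$?*

There is a good reason to expect so. The value of a fixed policy is a sum of $H$ terms, each linear on an $r$-dimensional space, and these terms can be controlled separately. Optimal values do not split in this way. We show that a rank-one reward can store $H^{1-\eta}$ independent bits in the optimal values of a polynomial-size MDP, each with a margin of order $H^{1-\eta}$.

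The contributions of this paper are the following.

- We show that $\widetilde O(\min\{\log T,\bar r\}SAH^3/\epsilon^2)$ episodes suffice to solve all tasks, to leading order. Here $\bar r\le rH$ is the rank of the rewards over all steps together. For policy evaluation, $\bar r$ can be replaced by $r$ (Theorem 1).
- We prove a lower bound of order $\min\{\log T,rH\}\,SAH^{3-3/\log_2k}/\epsilon^2$ when $S\ge rH^k$ and $k>8$ (Theorem 2 and Corollary 1). With enough tasks, the horizon exponent therefore tends to four as $k$ grows.
- We show that the exponent exceeds three for every $k>0$, so the question above has a negative answer even when $S$ is much smaller than $H$.

**Organization:** Section II reviews earlier work and Section III states the problem. Section IV gives the algorithm, Section V proves the bounds, and Section VI concludes.

## II. Related Work

**Reward-free exploration:** The problem was formulated by Jin et al. [3]. For step-dependent transitions its cost is $\widetilde\Theta(S^2AH^3/\epsilon^2)$ [4], [5]. For polynomially many rewards, the leading term falls to $\widetilde O(SAH^3/\epsilon^2)$ [6]. Chen and Zhang [7] prove the lower bound $\widetilde\Omega(\min\{\log T,S\}SAH^3/\epsilon^2)$ for $T$ rewards. These lower bounds place no restriction on the rank. Our hard instance borrows the nearly uniform transitions of [3] and the waiting phase of [8], [5].

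**Low-dimensional rewards:** The closest work is that of Wu et al. [9], where a task is a combination of $r$ objectives with weights that stay fixed during an episode. For stationary transitions they prove the bounds $\widetilde O(\min\{r,S\}SAH^3/\epsilon^2)$ and $\Omega(\min\{r,S\}SAH^2/\epsilon^2)$. Wang [10] studies multi-objective RL with a generative model. Our upper bound combines the covering idea of [9] with the exploration rule of [4]. The main new result is the lower bound, in which the overhead relative to one task exceeds the rank at each step by a power of $H$.

**Tensor codes:** Reducing a claim about a tensor codeword to claims about its slices is the idea of the sum-check protocol [11], [12]. Gupta et al. [13] use tensor codes for decoding a noisy stream in small space. Our construction adapts these ideas to an MDP, whose transitions cannot read the codeword. The policy must guess the codeword, and the rewards score the guess.

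## III. Problem Formulation

### A. Notations

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, and $c_k$ depends only on $k$. The notation $\widetilde O$ hides powers of $\log(SAH/\epsilon)$.

### B. Multi-Task Reinforcement Learning

The tasks share $S$ states, $A\ge2$ actions, a horizon $H$ and an initial state $s_1$. For $x=(h,s,a)$, the unknown law of the next state is $P_x$. Task $t\in[T]$ has a deterministic reward $R_t(x)\in[0,1]$. For a policy $\pi$ and a function $g$, put

$$J^\pi(g)=\mathbb E^\pi\sum_{h=1}^H g(x_h),\qquad x_h=(h,s_h,a_h).$$

The policy $\pi$ is $\epsilon$-optimal for task $t$ if $J^\pi(R_t)\ge\max_{\pi'}J^{\pi'}(R_t)-\epsilon$.

### C. Low-Rank Rewards

Let $\Theta_h$ be the $T\times SA$ matrix whose $t$-th row is $R_t(h,\cdot,\cdot)$.

**Assumption 1.** For every $h\in[H]$, $\operatorname{rank}\Theta_h\le r$.

This is the linear MDP of [1] with the canonical features $\phi(s,a)=\psi(s,a)=e_{(s,a)}$. Equivalently, $R_t(h,\cdot,\cdot)=B_hw_{ht}$ for a representation $B_h\in\mathbb R^{SA\times r}$ and weights $w_{ht}\in\mathbb R^r$. The *joint rank* is

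$$\bar r=\operatorname{rank}[\Theta_1\ \cdots\ \Theta_H]\le rH.$$

If $w_{ht}$ does not depend on $h$, then $\bar r\le r$.

### D. Learning Objective

Fix $\epsilon\in(0,1]$ and $T\ge2$. The tasks are chosen before exploration. The learner runs $M$ episodes with adaptively chosen policies. With probability at least $3/4$, it must then return $\epsilon$-optimal policies for all tasks simultaneously.

In the upper bound, the rewards are revealed only after exploration. In the lower bound, they are known from the start, so that bound also applies to learners that must estimate them. Large $T$ describes a planner that must serve every task expressible in the representation.

## IV. Reward-Free Exploration with Plug-In Planning

Let $N(x)$ be the larger of one and the number of visits to $x$. Let $\widehat P_x$ be the empirical law of the next state, taken to be uniform if $x$ is unvisited. Define $\widehat J^\pi$ like $J^\pi$, with $\widehat P$ in place of $P$. Set

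$$\iota=\log(100S^2AHM),\qquad \lambda=4H^2S\iota .$$

The first stage below is RF-Express [4], up to constants and the stopping rule. The algorithm does not use the rank, which only affects how large $M$ must be.

**Algorithm 1.**

*Stage 1: Exploration.* Before each of the $M$ episodes, set $W_{H+1}=0$ and compute, for $h=H,\dots,1$,

$$Q(x)=\min\Big\{H,\ \frac{2\lambda}{N(x)}+\Big(1+\frac1H\Big)\widehat P_xW_{h+1}\Big\},\qquad W_h(s)=\max_aQ(h,s,a).$$

Run the policy that is greedy for $Q$, and update $N$ and $\widehat P$.

*Stage 2: Planning.* For each task $t$, return a Markov policy $\widehat\pi_t$ that maximizes $\widehat J^\pi(R_t)$.

## V. Theoretical Analysis

### A. Preliminaries

We use four standard facts.

**Proposition 1.**

1. (Bernstein.) Consider $N$ i.i.d. variables with variance $\sigma^2$ and values in an interval of length $B$. With probability at least $1-2e^{-y}$, their average is within $\sqrt{2\sigma^2y/N}+By/N$ of their mean.
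2. (Volume bound.) An $\eta$-separated subset of the unit ball of an $m$-dimensional normed space has at most $(1+2/\eta)^m$ points.
3. (Gilbert–Varshamov.) The cube $\{0,1\}^n$ contains at least $e^{n/8}$ points with pairwise Hamming distance at least $n/4$.
4. (Fano.) Suppose that every $v$ in a finite set $\mathcal V$ can be recovered with probability at least $3/4$ from data with law $\mathbb P_v$. Then, for every law $\mathbb P_0$,
$$\max_v\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\ge\tfrac34\log|\mathcal V|-\log2.$$

The successive transitions observed at each $x$ can be drawn in advance as an i.i.d. sequence. We therefore apply part 1 to adaptive data by a union bound over $x$ and over the number of visits. For unvisited $x$, the bound is trivial when $y\ge1$.

### B. Guarantees for Planning and Evaluation

Put $\Delta_x=\widehat P_x-P_x$ and

$$u(x)=\min\Big\{1,\frac{\lambda}{N(x)}\Big\},\qquad \kappa=\max_\pi J^\pi(u),\qquad \nu=\frac{600\,SAH(2+\log M)}{M}.$$

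The first lemma shows that the collected data cover every policy.

**Lemma 1.** With probability at least $0.9$, at the end of Stage 1 we have $\kappa\le\lambda\nu$, and

$$\widehat J^\pi(g)\le3J^\pi(g)+3H^2\kappa,\qquad J^\pi(g)\le3\widehat J^\pi(g)+3H^2\kappa \tag{1}$$

for every Markov policy $\pi$ and every $g$ with values in $[0,H]$.

*Proof.* By Bernstein's inequality, with probability at least $0.98$, at all times and for all $x,s'$,

$$|\Delta_x(s')|\le\sqrt{\frac{2P_x(s')\iota}{N(x)}}+\frac{\iota}{N(x)}\le\frac{P_x(s')}{2H}+\frac{2H\iota}{N(x)}.$$

On this event, every function $f$ from states to $[0,H]$ satisfies $|\Delta_xf|\le P_xf/(2H)+\lambda/(2N(x))$. Hence

$$P_xf\le\Big(1+\frac1H\Big)\widehat P_xf+\frac\lambda{N(x)},\qquad \widehat P_xf\le\Big(1+\frac1H\Big)P_xf+\frac\lambda{N(x)}. \tag{2}$$

Consider the start of episode $m$, whose policy is $\pi_m$. By (2),

$$\min\{H,\ u(x)+P_xW_{h+1}\}\le Q(x)\le\frac{4\lambda}{N(x)}+\Big(1+\frac1H\Big)^2P_xW_{h+1}.$$

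The sum of $u$ along a trajectory is at most $H$. Backward induction on the left inequality therefore shows that $W_1(s_1)$ is at least the current value of $\kappa$, which is at least its final value. The right inequality gives $W_1(s_1)\le30\lambda Y_m$, where $Y_m=J^{\pi_m}(1/N)$ uses the current counts. Thus the final value satisfies $M\kappa\le30\lambda\sum_mY_m$.

Each $x$ is visited at most once per episode, so $\mathbb E\sum_mY_m\le SAH(2+\log M)$. By Markov's inequality, $\sum_mY_m$ exceeds twenty times this bound with probability at most $0.05$. This proves $\kappa\le\lambda\nu$.

For (1), let $F_h\in[0,H^2]$ be the value function of $g$ under $\pi$ and $\widehat P$. The error term in (2) may be replaced by $\min\{H,\lambda/N(x)\}\le Hu(x)$. Applying this to $F_{h+1}/H$ gives

$$\Big(1+\frac1H\Big)^{-1}P_xF_{h+1}-H^2u(x)\le\widehat P_xF_{h+1}\le\Big(1+\frac1H\Big)P_xF_{h+1}+H^2u(x).$$

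Unrolling the recursion for $F_h$ under $P$ yields

$$e^{-1}J^\pi(g)-H^2\kappa\le\widehat J^\pi(g)\le e\big(J^\pi(g)+H^2\kappa\big),$$

which implies (1). ∎

For a sequence $U=(U_1,\dots,U_{H+1})$ of functions of the state, define

$$g_U(x)=|\Delta_xU_{h+1}|,\qquad \sigma_U^2(x)=\operatorname{Var}_{P_x}(U_{h+1}).$$

**Lemma 2.** Let $\mathcal U$ be a finite family of such sequences, fixed in advance, in which every function takes values in an interval of length $H$. Put $y=\iota+\log|\mathcal U|$ and

$$\mathcal E=6\big(H\sqrt{y\nu}+Hy\nu+H^2\lambda\nu\big).$$

With probability at least $3/4$, the conclusions of Lemma 1 hold, and $\widehat J^\pi(g_U)\le\mathcal E$ for all $U\in\mathcal U$ and all Markov $\pi$ with $J^\pi(\sigma_U^2)\le2H^2$.

*Proof.* Apply Bernstein's inequality where $N(x)\ge\lambda$, and the bound $g_U\le H$ elsewhere. With probability at least $0.98$, for all $U$ and $x$,

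$$g_U\le\sqrt{2\sigma_U^2\,yu/\lambda}+Hyu/\lambda+Hu.$$

The Cauchy–Schwarz inequality and $\kappa\le\lambda\nu$ give $J^\pi(g_U)\le2H\sqrt{y\nu}+Hy\nu+H\lambda\nu$. Now apply (1). ∎

Planning and evaluation differ only in the family $\mathcal U$ that they need.

**Theorem 1.** Under Assumption 1, Algorithm 1 has the following guarantees, each with probability at least $3/4$.

(a) Every $\widehat\pi_t$ is $\epsilon$-optimal for its task, with

$$M=\widetilde O\Big(\frac{\min\{\log T,\bar r\}\,SAH^3}{\epsilon^2}+\frac{S^2AH^5}{\epsilon}\Big).$$

(b) Let $\Pi$ be a set of $\mathrm{poly}(S,A,H)$ Markov policies, fixed in advance and unknown to Stage 1. Then $|\widehat J^\pi(R_t)-J^\pi(R_t)|\le\epsilon$ for all $\pi\in\Pi$ and all $t$, with

$$M=\widetilde O\Big(\frac{rSAH^3}{\epsilon^2}+\frac{S^2AH^5}{\epsilon}\Big).$$

*Proof.* (a) Put $\eta=\epsilon/(16H)$. Choose a maximal set of tasks whose rewards are $\eta$-separated in the maximum norm. It has at most $\min\{T,(1+2/\eta)^{\bar r}\}$ members. Let $\mathcal U$ consist of their optimal value functions.

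Every $V\in\mathcal U$ satisfies $0\le P_xV_{h+1}\le V_h(s)\le H$ and $V_{H+1}=0$. Hence, for every $\pi$,

$$J^\pi(\sigma_V^2)\le\mathbb E^\pi\sum_h\big[V_h(s_h)^2-(P_{x_h}V_{h+1})^2\big]\le2H\,\mathbb E^\pi\sum_h\big[V_h(s_h)-P_{x_h}V_{h+1}\big]\le2H^2.$$

So Lemma 2 applies to all Markov policies.

Fix a task $t$. Take a selected reward $R$ within $\eta$ of $R_t$, with optimal value function $V$, and define

$$\mathrm{gap}(x)=V_h(s)-R(x)-P_xV_{h+1}\in[0,H].$$

Telescoping gives, for every $\pi$,

$$V_1(s_1)-J^\pi(R)=J^\pi(\mathrm{gap}),\qquad \big|V_1(s_1)-\widehat J^\pi(R)-\widehat J^\pi(\mathrm{gap})\big|\le\widehat J^\pi(g_V)\le\mathcal E.$$

Let $\pi^\star$ choose an action of zero gap in every state. Since $\widehat J^{\widehat\pi_t}(R)\ge\widehat J^{\pi^\star}(R)-2H\eta$, we obtain $\widehat J^{\widehat\pi_t}(\mathrm{gap})\le2\mathcal E+2H\eta$. By (1), $J^{\widehat\pi_t}(\mathrm{gap})\le9\mathcal E+6H\eta$.

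Passing from $R$ back to $R_t$ costs at most $2H\eta$, so $\widehat\pi_t$ is $(9\mathcal E+\epsilon/2)$-optimal. The stated $M$ makes $\mathcal E\le\epsilon/18$.

(b) For each step $j$, consider the ball of radius $H/2$, in the maximum norm, in the row space of $\Theta_j$. Choose an $H/4$-net of this ball with at most $5^r$ points. For each net point $f$ and each $\pi\in\Pi$, put

$$U_h(s)=\mathbb E^\pi[f(s_j,a_j)\mid s_h=s]\quad(h\le j),\qquad U_h=0\quad(h>j).$$

This defines a family with $|\mathcal U|\le H|\Pi|5^r$. Under $\pi$, the sequence $(U_h(s_h))_{h\le j}$ is a martingale bounded by $H/2$, so $J^\pi(\sigma_U^2)\le H^2/4$.

By telescoping and Lemma 2, the expectations of $f(s_j,a_j)$ under $\widehat P$ and $P$ differ by at most $\widehat J^\pi(g_U)\le\mathcal E$. This difference is linear in $f$, so it is at most $2\mathcal E$ on the whole ball. It is therefore at most $4\mathcal E/H$ for each row of $\Theta_j$. Summing over $j$ gives an error of at most $4\mathcal E$, which is at most $\epsilon$ for the stated $M$. ∎

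**Remark 1.** For constant weights, part (a) has leading term $rSAH^3/\epsilon^2$. Under Assumption 1 alone it has leading term $rSAH^4/\epsilon^2$. Part (b) avoids the extra factor by covering each step separately. The rest of this section shows that no algorithm can do the same for planning.

### C. Storing a Message in the Optimal Values

A *program* of length $\tau$ is a directed graph with $\tau$ layers and a single node in the first layer. Each node outside the last layer has two edges to the next layer, labelled by the actions $0$ and $1$. The two edges may share an endpoint. Some nodes are marked as *paid*. The *width* is the size of the largest layer.

Given a word $w\in\{0,1\}^\tau$, a path earns $w_h$ if its node in layer $h$ is paid. Programs are concatenated by joining every last-layer node of one to the first node of the next.

The next lemma is the core of the lower bound. The word depends only on a message, and the program depends only on a claim about one symbol of that message.

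**Lemma 3.** Let $b\ge2$ be a power of two, let $q=4b$, and let $\rho\ge1$ and $j\ge0$ be integers. Put $L_j=\rho q^j$. There exist a length $\tau_j\le2qL_j$ and

- for every message $z:[b]^j\to\mathbb F_q$, a word $E_j(z)\in\{0,1\}^{\tau_j}$ with exactly $L_j$ ones,
- for every $i\in[b]^j$ and $\beta\in\mathbb F_q$, a program $\mathsf P_j(i,\beta)$ of length $\tau_j$ and width at most $q^{bj}$,

such that the best path of $\mathsf P_j(i,\beta)$ on the word $E_j(z)$ earns

$$L_j\quad\text{if }z(i)=\beta,\qquad\text{at most }\big(1-(3/4)^j\big)L_j\quad\text{if }z(i)\ne\beta .$$

*Proof.* We use induction on $j$, with a fixed ordering of $\mathbb F_q$.

For $j=0$, a message is one field element. Divide $\tau_0=q\rho$ positions into $q$ blocks of length $\rho$, indexed by $\mathbb F_q$. Let $E_0(z)$ be the indicator of block $z$. The program for $\beta$ is a single path that is paid exactly in block $\beta$. It earns $\rho$ if $z=\beta$ and zero otherwise.

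Now let $j\ge1$ and $\ell=b\log_2q$. For $y\in\mathbb F_q$, define a message $z^y:[b]^{j-1}\to\mathbb F_q$ by

$$z^y(i')=\sum_{l=1}^b z(l,i')\,y^{l-1}.$$

The word $E_j(z)$ consists of $\ell$ zeros followed by the words $E_{j-1}(z^y)$, $y\in\mathbb F_q$. It has $qL_{j-1}=L_j$ ones. Its length is $\tau_j=\ell+q\tau_{j-1}$, so

$$\tau_j=\rho q^{j+1}+\ell\,\frac{q^j-1}{q-1}\le2\rho q^{j+1}.$$

Write $i=(l_0,i')$. The program $\mathsf P_j(i,\beta)$ begins with a binary tree that has $\ell$ layers of unpaid nodes. Its $q^b$ outgoing edges select the coefficients of a polynomial $p(y)=\sum_{l=1}^bp_ly^{l-1}$, except that $p_{l_0}$ is overwritten by $\beta$. Each of these edges leads to its own copy of the concatenation of the programs $\mathsf P_{j-1}(i',p(y))$, $y\in\mathbb F_q$. The width is at most $q^b\cdot q^{b(j-1)}$.

Once $p$ is selected, the $q$ subprograms are optimized independently. If $z(i)=\beta$, the path can select the polynomial $p(y)=z^y(i')$. Every subprogram then earns $L_{j-1}$, and the total is $L_j$.

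If $z(i)\ne\beta$, every available $p$ differs from the polynomial $y\mapsto z^y(i')$ in coefficient $l_0$. Both have degree less than $b$, so they disagree at more than $q-b=3q/4$ points. By induction, each disagreement loses at least $(3/4)^{j-1}L_{j-1}$. The total loss is at least $(3/4)^jL_j$. ∎

**Remark 2.** A program that guessed and remembered the entire message would have width exponential in $b^j$. The recursion remembers only one polynomial per level. For fixed $b$, the width is therefore polynomial in the length.

### D. Sample Complexity Lower Bound

We now place unknown transitions in front of these programs.

**Theorem 2.** Let $b\ge2$ be a power of two, let $q=4b$, let $D\ge2$ be an integer, and put $n=rb^D$. Suppose that

$$S\ge12nq^{bD},\qquad H\ge\max\{4q^{D+1},\,8\log_2S\},\qquad n\ge16\log(SAH),\qquad T\ge(SAH)^2 .$$

There is a collection of $T$ rewards satisfying Assumption 1 such that every learner that meets the objective of Section III-D for all transition kernels needs

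$$M\ge\frac c{b^2}\Big(\frac9{16}\Big)^D\min\{\log T,\ rb^D\}\,\frac{SAH^3}{\epsilon^2}.$$

This holds even if the learner knows the rewards and may return randomized, history-dependent policies. The rewards are binary, and the representation $B_h$ does not depend on $h$.

*Proof.* Apply Lemma 3 with $j=D$ and $\rho=\lfloor H/(4q^{D+1})\rfloor$. Put

$$L=L_D,\qquad G=(3/4)^DL,\qquad h_1=H-\tau_D,\qquad\alpha=24\epsilon/G .$$

Then $h_1\ge H/2$ and $L\ge H/(8q)$. Also $G\ge(3b)^D\ge36$, so $\alpha<1$. The actions are $0,\dots,A-1$. Unless stated otherwise, actions above $1$ behave like action $0$.

*Step 1: States.* Identify $[n]$ with $[r]\times[b]^D$. For each $i=(m,i')\in[n]$ and $\beta\in\{0,1\}\subset\mathbb F_q$, include a copy of $\mathsf P_D(i',\beta)$ that runs during steps $h_1+1,\dots,H$. We say that this copy has *type* $m$.

Give each copy $2q^{bD}$ private states, half of them designated as paid. Map each layer injectively to these states, preserving the paid marks. States can be reused across layers because the transitions may depend on $h$. The image of the first node is the *entry state* $(i,\beta)$.

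Add two absorbing states, *on* and *off*, where *on* is paid and has type $1$. Finally, add $S_0=\lfloor S/3\rfloor$ unpaid *lobby* states, numbered from $0$. The total is $4nq^{bD}+2+S_0\le S$. Any remaining states are unreachable.

*Step 2: Rewards.* A vector $z\in\{0,1\}^n$ consists of $r$ messages $z^{(1)},\dots,z^{(r)}$ indexed by $[b]^D$. The task $z$ gives no reward through step $h_1$. At step $h_1+h$, a paid state of type $m$ receives the $h$-th letter of $E_D(z^{(m)})$. All other rewards are zero.

At every step, the reward is thus a combination of the same $r$ indicator functions, and Assumption 1 holds.

The state *on* earns exactly $L$ in every task. A random transition to *on* or *off* at step $h_1$ can therefore provide any prescribed value in $[0,L]$, simultaneously for all tasks. We call such a transition a *lottery*.

*Step 3: Transitions.* An agent in an entry state stays there until step $h_1$. At that step, action $0$ stays and starts the program, while action $1$ takes a lottery of value $L-G$. By Lemma 3, the optimal value of entry state $(i,\beta)$ in task $z$ is exactly

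$$L-G+G\,\mathbf 1\{z_i=\beta\}. \tag{3}$$

The agent starts in lobby state $0$. During the first $\lceil\log_2S_0\rceil$ steps, action $a\in\{0,1\}$ moves it from $s$ to $2s+a \bmod S_0$. It can reach any lobby state in this way.

During the next $\lfloor H/4\rfloor$ steps, action $0$ stays in place and every other action leaves the lobby. A triple consisting of such a step, a lobby state and a nonzero action is a *door*. The set $\Omega$ of doors satisfies

$$SAH/64\le|\Omega|\le SAH/12 .$$

Since $H\ge8\log_2S$, all doors occur before step $h_1$. An agent that uses no door waits until step $h_1$ and receives a *default* lottery of value $L-G/2+9\epsilon$.

Each door $\omega$ has a hidden vector $v_\omega\in\{0,1\}^n$. It leads to entry state $(i,\beta)$ with probability

$$\frac{1+\alpha}{2n}\quad\text{if }\beta=v_{\omega,i},\qquad\frac{1-\alpha}{2n}\quad\text{otherwise}.$$

These vectors are the only unknown part of the MDP. By (3), the optimal value of using door $\omega$ in task $z$ is

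$$L-\frac G2+12\epsilon\Big(1-\frac{2\operatorname{dist}(v_\omega,z)}n\Big), \tag{4}$$

where $\operatorname{dist}$ is the Hamming distance.

*Step 4: Tasks.* Put $T_0=\min\{T,\lceil e^{n/8}\rceil\}$, so that $T_0\ge(SAH)^2$. By Proposition 1, there are $T_0$ vectors in $\{0,1\}^n$ with pairwise distance at least $n/4$. Take these as the tasks, with repetitions if $T>T_0$.

Select disjoint groups $\mathcal Z_\omega$ of these vectors, one for each door. Each group has size $K=\lfloor T_0/|\Omega|\rfloor\ge\sqrt{T_0}$. Let $v=(v_\omega)_\omega$ range over $\mathcal V=\prod_\omega\mathcal Z_\omega$. The tasks do not depend on $v$.

*Step 5: Successful policies reveal $v$.* Fix $z\in\mathcal Z_\omega$ and measure values relative to $L-G/2$. The default has value $9\epsilon$. By (4), door $\omega$ has value $12\epsilon$ if $v_\omega=z$. Every door whose hidden vector differs from $z$ has value at most $6\epsilon$. This includes all doors other than $\omega$, since the groups are disjoint.

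The best choice for task $z$ is therefore door $\omega$ if $v_\omega=z$, and the default otherwise. In both cases every other choice loses at least $3\epsilon$. An $\epsilon$-optimal policy must make the best choice with probability at least $2/3$.

The lobby dynamics are known, so the probability that a given policy uses a given door can be computed without knowing $v$. If all returned policies are $\epsilon$-optimal, then $v_\omega$ is the unique $z\in\mathcal Z_\omega$ whose policy uses door $\omega$ with probability above $1/2$. Hence the learner recovers $v$ with probability at least $3/4$.

*Step 6: Information.* Let $\mathbb P_v$ be the law of the learner's observations and internal randomness. Let $\mathbb P_0$ be the corresponding law when every door leads to a uniformly random entry state.

The $\chi^2$-divergence of a door's law from the uniform law is $\alpha^2$, which also bounds the KL divergence. Each episode uses at most one door, so the chain rule gives $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le M\alpha^2$. By Fano's inequality,

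$$M\alpha^2\ge\tfrac34|\Omega|\log K-\log2\ge c\,SAH\min\{\log T,n\}.$$

Substituting $\alpha=24\epsilon/G$ and $G\ge(3/4)^DH/(32b)$ proves the theorem. ∎

Choosing $b$ and $D$ gives the dependence on the horizon.

**Corollary 1.** Fix $k>0$. Let $H\to\infty$ with $S\ge rH^k$, $\log(SA)=H^{o(1)}$ and $T\ge(SAH)^2$. For all sufficiently large $H$, every learner as in Theorem 2 obeys the following bounds.

(a) If $k>8$, then

$$M\ge c_k\min\{\log T,\ rH\}\,\frac{SAH^{3-3/\log_2k}}{\epsilon^2}.$$

(b) For every $k>0$, if $\log T\ge rH$, then

$$M\ge c_k\,\frac{rSAH^{3+\min\{k,3\}/54}}{\epsilon^2}.$$

*Proof.* For a constant $b$ chosen below, let $D$ be the largest integer with $4q^{D+1}\le H$ and $12q^{(b+1)D}\le H^k$. Then

$$c_kH^{\min\{1,\,k/(b+1)\}}\le q^D\le H.$$

In particular, $b^D$ grows as a positive power of $H$. All hypotheses of Theorem 2 therefore hold for large $H$.

For (a), let $b$ be the largest power of two not exceeding $k-1$. Then $q>k$ and $b^D=4^{-D}q^D\ge c_k4^{-D}H$. Consequently,

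$$\Big(\frac9{16}\Big)^D\min\{\log T,rb^D\}\ge c_k8^{-D}\min\{\log T,rH\}.$$

It remains to note that $8^{-D}=(q^D)^{-3/\log_2q}\ge H^{-3/\log_2k}$.

For (b), take $b=2$ and $q=8$. The factor in Theorem 2 is $r(9/8)^D$. Since $\log_8(9/8)>1/18$, this is at least $c_krH^{\min\{k,3\}/54}$. ∎

**Remark 3.** In the setting of Corollary 1, suppose that $S/r$ grows faster than every power of $H$ and that $\epsilon\le1/(SH^2)$. Theorem 1(a) and Corollary 1(a) then show that the minimax number of episodes is

$$\min\{\log T,\ rH\}\,\frac{SAH^{3-o(1)}}{\epsilon^2},$$

up to logarithmic factors. The upper bound with $\log T$ holds without any rank assumption. In this regime, therefore, Assumption 1 gives no polynomial saving in learning the dynamics until $\log T$ exceeds $rH$. With constant weights, the saving begins once $\log T$ exceeds $r$.

## VI. Conclusion and Future Work

This paper studied the cost of learning shared dynamics when the rewards have rank $r$ at each step. Evaluating a fixed policy on all tasks has leading cost $\widetilde O(rSAH^3/\epsilon^2)$. Solving all tasks can require $rSAH^{4-o(1)}/\epsilon^2$ episodes, and plug-in planning attains the exponent four. The effect is already present at rank one, for tasks that reward the same states and differ only in timing.

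The exact exponent remains open when $S$ is a fixed power of $H$. For $r=1$ and $S=H$, our bounds place it between $3+1/54$ and $4$. It is also open whether rank-one rewards allow a cost of $S^{2-c}AH^3/\epsilon^2$, for some $c>0$, uniformly in the horizon.
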